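\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\title[Higher Pythagoras numbers in one variable]
{An apolar proof that the higher Pythagoras numbers of the real line
are infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 11E76; Secondary 11E25, 11P05, 14P05}
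\keywords{higher Pythagoras number, sum of even powers, apolarity,
binary form, real affine curve}

\begin{document}

\begin{abstract}
Let \(m\) be even, and let \(p_m(A)\) be the least \(r\) such that every
sum of \(m\)-th powers in the commutative ring \(A\) is a sum of \(r\)
of them.  In 1982, Choi, Dai, Lam and Reznick raised the question of its
finiteness for polynomial rings.  Kowalczyk and Vill showed that
\(p_m(K[x_1,\ldots,x_n])=\infty\) when \(K\) is a formally real field
and \(n\ge2\), which left the cases \(n=1\), \(m\ge4\).  We settle all
of these:
\[
 p_m(K[x])=\infty\qquad\text{for every even }m\ge4.
\]
For fixed \(m\ge4\) and \(n\ge1\), the number of summands needed in
degree \(md\) over \(\RR\) has exact order \(d^n\).  We also show that,
among nonsingular irreducible real affine varieties of positive
dimension with a real point, \(p_m\) is finite precisely for the curves
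with a nonreal point at infinity.  The main proof degenerates a
hypothetical short representation into a family of binary forms, on
which apolarity forces more real linear factors than the summands can
supply.
\end{abstract}

\maketitle
\tableofcontents

\section{Origin, earlier progress, and main results}
\label{sec:introduction}

\subsection{Origin and formulation of the problem}

Let \(A\) be a commutative ring and let \(m\ge2\) be even.  The
\emph{length} of a sum of \(m\)-th powers \(f\in A\) is the least \(r\)
for which
\[
 f=h_1^m+\cdots+h_r^m,\qquad h_1,\ldots,h_r\in A.
\]
The supremum \(p_m(A)\) of these lengths is the \(m\)-th
\emph{Pythagoras number} of \(A\).  A field is \emph{formally real} if
\(-1\) is not a sum of squares in it.

For squares, the work of Choi--Dai--Lam--Reznick \cite{CDLR} gives the
following picture.
\begin{enumerate}[label=\textup{\Roman*.}]
\item Every finitely generated \(\RR\)-algebra of dimension one has
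finite \(p_2\).  Classically, \(p_2(\RR[x])=2\).
\item The rings \(\ZZ[x]\) and \(K[x_1,\ldots,x_n]\), with \(K\) formally
real and \(n\ge2\), have infinite \(p_2\).
\item A regular local ring of dimension at least three with formally
real residue field has infinite \(p_2\), whereas \(p_2(\RR[[x,y]])=2\).
\end{enumerate}
Problem~8 of the same paper raises the finiteness question for higher
even powers in polynomial rings.  Its first case asks whether some fixed
number of fourth powers suffices to write every sum of fourth powers in
\(\RR[x]\).

\subsection{Known cases and the present result}

For fields, the exponent does not affect finiteness: Becker
\cite{Becker} proved that \(p_2(K)<\infty\) implies \(p_m(K)<\infty\).
Thus \(p_m(\RR(x))\) is finite, and Choi--Lam--Prestel--Reznick
\cite{CLPR} studied this field in detail.  These results allow
denominators and give no bound for \(\RR[x]\).

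The closest earlier work is that of Kowalczyk--Vill \cite{KV}.  They
proved \(p_m(K[x_1,\ldots,x_n])=\infty\) for formally real \(K\), even
\(m\), and \(n\ge2\), and they identified \(n=1\), \(m\ge4\) as the part
of the problem left open.  We know of no later solution of these cases.

Our method shares its use of apolarity with the proof of Colombo's determinant conjecture
by Li--Tie--Wang--Liu \cite{LTWL}.  They use the apolar pairing to turn
linear equations on a sum of pure powers into prescribed real linear
factors, and then compare the number of factors with the number of
summands.  Their comparison is the Sylvester--Reznick inequality
\cite{ReznickLength}, which for one binary form of degree \(m\) cannot
force more than \(m\) summands.  We apply the apolar pairing to many
binary forms whose summands share coefficients, with a count that grows
with the number of forms.  All the forms are then encoded in a single
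polynomial.

\begin{theorem}[Long sums of even powers]\label{thm:main}
Let \(m\ge4\) be even, let \(n,d\ge1\), and put
\begin{equation}\label{eq:N}
 N=\Bigl(\frac m2-1\Bigr)\left(\binom{n+d}{n}-1\right)+1.
\end{equation}
There exist \(g_1,\ldots,g_N\in\ZZ[x_1,\ldots,x_n]\) of degree at most
\(d\) such that \(g_1^m+\cdots+g_N^m\) has length exactly \(N\) in
\(K[x_1,\ldots,x_n]\) for every formally real field \(K\).  In
particular,
\[
 p_m(K[x])=p_m(\ZZ[x])=\infty.
\]
\end{theorem}

Let \(p_m(n,d)\) denote the largest length of a sum of \(m\)-th powers
of degree at most \(md\) in \(\RR[x_1,\ldots,x_n]\).

\begin{corollary}[Order of growth]\label{cor:growth}
With the notation of Theorem~\ref{thm:main},
\[
 N\le p_m(n,d)\le\binom{n+md}{n}.
\]
Hence \(p_m(n,d)\) has exact order \(d^n\) for fixed \(m\) and \(n\).
In one variable,
\[
 \Bigl(\frac m2-1\Bigr)d+1\le p_m(1,d)\le md+1.
\]
\end{corollary}

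For comparison, \(p_2(n,d)=O(d^{n/2})\) by Choi--Lam--Reznick
\cite{CLR}.  We do not determine the exact value of \(p_m(n,d)\).

The finiteness question can also be answered beyond affine space.  If
\(C\) is a nonsingular irreducible affine curve over \(\RR\), let
\(\overline C\) be its nonsingular projective completion.  The
\emph{points at infinity} are the closed points of
\(\overline C\setminus C\).  A closed point is \emph{real} if its
residue field is \(\RR\).

\begin{theorem}[Nonsingular affine varieties]\label{thm:varieties}
Let \(m\ge4\) be even, and let \(V\) be a nonsingular irreducible affine
variety over \(\RR\) with \(\dim V\ge1\) and \(V(\RR)\ne\varnothing\).
Then \(p_m(\RR[V])\) is finite if and only if \(V\) is a curve with a
nonreal point at infinity.
\end{theorem}

For example, \(p_4\) is infinite for the line and the hyperbola, and
finite for the circle.

\subsection{Plan of the proof}

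Section~\ref{sec:apolar} collects the classical tools.  In
Section~\ref{sec:linked} we attach a binary form to each edge of a tree
of monomials.  Apolarity prescribes the linear forms that can occur in
any simultaneous representation of these forms, and \(N\) of them must
come from different summands.  We then build a polynomial from which
every form of the family is recovered by rescaling the variables and
passing to a limit.  Section~\ref{sec:completion} deduces
Theorem~\ref{thm:main} and Corollary~\ref{cor:growth}, treats regular
local rings and curves, and proves Theorem~\ref{thm:varieties}.

\section{Binary forms, apolarity, and sums of even powers}
\label{sec:apolar}

From now on \(m=2s\) with \(s\ge2\).  Coefficient vectors are printed in
bold.  Let \(\cP_m=\RR[X,Y]_m\) be the space of real binary forms of
degree \(m\), and write \(L_a=X+aY\).

\subsection{The apolar pairing and forced factors}

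We use the normalization of \cite[\S2]{LTWL}.  For
\[
 F=\sum_{j=0}^m\binom mj F_jX^{m-j}Y^j,
 \qquad
 Q=\sum_{j=0}^m\binom mj Q_jX^{m-j}Y^j,
\]
set
\[
 \langle F,Q\rangle=\sum_{j=0}^m(-1)^j\binom mjF_jQ_{m-j}.
\]
If \(F=(uX+vY)^m\), then \(F_j=u^{m-j}v^j\), and therefore
\begin{equation}\label{eq:evaluation}
 \langle (uX+vY)^m,Q\rangle=Q(-v,u).
\end{equation}
So a nonzero linear form divides \(Q\) exactly when its \(m\)-th power
is apolar to \(Q\).  The following uniqueness statement is classical;
see Reznick \cite{ReznickMemoir}.

\begin{lemma}[Forced factors]\label{lem:forced}
Suppose that real numbers \(u_i,v_i,c_a\) satisfy
\[
 \sum_{i=1}^r(u_iX+v_iY)^m=\sum_{a=1}^sc_aL_a^m.
\]
Then there are \(a_1,\ldots,a_r\in\{1,\ldots,s\}\) such that
\[
 v_i=a_iu_i\quad(1\le i\le r),
 \qquad
 c_a=\sum_{i:\,a_i=a}u_i^m\quad(1\le a\le s).
\]
\end{lemma}

\begin{proof}
Pair both sides with \(Q=L_1^2\cdots L_s^2\in\cP_m\).  By
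\eqref{eq:evaluation},
\[
 \sum_{i=1}^r\prod_{a=1}^s(au_i-v_i)^2=0.
\]
Every term is nonnegative and hence zero, which gives the \(a_i\).  The
hypothesis becomes \(\sum_iu_i^mL_{a_i}^m=\sum_ac_aL_a^m\).  The forms
\(L_1^m,\ldots,L_s^m\) are linearly independent, because their
normalized coefficient vectors \((1,a,\ldots,a^m)\) form a Vandermonde
matrix of rank \(s\).  Comparing coefficients gives the formula for
\(c_a\).
\end{proof}

\subsection{Absence of cancellation}

\begin{lemma}[Degree of a sum of even powers]\label{lem:degree}
Let \(K\) be formally real, and let
\(h_1,\ldots,h_r\in K[x_1,\ldots,x_n]\) be not all zero.  Then
\(\sum_ih_i^m\) is nonzero of degree \(m\max_i\deg h_i\).
\end{lemma}

\begin{proof}
Let \(e=\max_i\deg h_i\), and let \(H_i\) be the homogeneous part of
\(h_i\) of degree \(e\).  Since \(K\) is infinite, some \(H_i\) is
nonzero at some point of \(K^n\).  At that point \(\sum_iH_i^m\) is a
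sum of squares that are not all zero, so it does not vanish.
\end{proof}

For the same reason, at a real point \(P\) of a nonsingular curve,
rational functions satisfy
\begin{equation}\label{eq:order}
 \ord_P\Bigl(\sum_ih_i^m\Bigr)=m\min_i\ord_P(h_i).
\end{equation}

\subsection{Hilbert's identity and squares on curves}

The next two results are needed only for the finite case of
Theorem~\ref{thm:varieties}.  The first is a standard perturbation of
Hilbert's identity; compare \cite{ReznickMemoir}.

\begin{lemma}[Perturbed Hilbert identity]\label{lem:hilbert}
For every \(p\ge1\) there is \(\eta>0\) such that the form
\[
 \bigl(|y|^2+|z|^2\bigr)^{s-1}
 \bigl((1+\eta)|y|^2+(1-\eta)|z|^2\bigr),
 \qquad y,z\in\RR^p,
\]
is a sum of at most \(\binom{2p+m-1}{m}\) \(m\)-th powers of real linear
forms.
\end{lemma}

\begin{proof}
Write \(\xi=(y,z)\).  By rotation invariance, \(|\xi|^m\) is a positive
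multiple of \(\int(\omega\cdot\xi)^m\,d\omega\), taken over the unit
sphere.  The powers \((\omega\cdot\xi)^m\) span the space of forms of
degree \(m\).  Hence every nonzero linear functional that is nonnegative
on these powers is positive on \(|\xi|^m\).  It follows that \(|\xi|^m\)
is an interior point of the convex cone they generate.  The displayed
form therefore lies in that cone for small \(\eta\), and
Carath\'eodory's theorem bounds the number of terms.
\end{proof}

\begin{theorem}[Scheiderer; Choi--Dai--Lam--Reznick]\label{thm:squares}
Let \(C\) be a nonsingular irreducible affine curve over \(\RR\) with a
nonreal point at infinity.  There is an integer \(p\) such that every
element of \(\RR[C]\) that is nonnegative on \(C(\RR)\) is a sum of
\(p\) squares in \(\RR[C]\).
\end{theorem}

\begin{proof}[Sources]
Such a curve is virtually compact in the terminology of Scheiderer
\cite{Scheiderer}, who proves that every nonnegative element of the
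coordinate ring of a nonsingular virtually compact curve is a sum of
squares.  The uniform bound \(p=p_2(\RR[C])\) is statement~I above
\cite{CDLR}.
\end{proof}

\section{Linked binary forms: the factor--length contradiction}
\label{sec:linked}

Fix \(n,d\ge1\), and let \(N\) be given by \eqref{eq:N}.

\subsection{A tree of binary forms}

Let
\[
 S=\{\alpha\in\ZZ_{\ge0}^n:\alpha_1+\cdots+\alpha_n\le d\}.
\]
For \(\beta\in S\setminus\{0\}\), its \emph{parent} \(\beta'\) is
obtained by subtracting \(1\) from its first nonzero coordinate.  This
makes \(S\) a tree of depth \(d\) rooted at \(0\).  For \(n=1\) it is the
path \(0,1,\ldots,d\).  A vector \(\vct t=(t_\alpha)\in\RR^S\) assigns
to each edge the linear form
\[
 \Lambda_\beta(\vct t)=t_{\beta'}X+t_\beta Y,
 \qquad \beta\in S\setminus\{0\}.
\]

\begin{example}[Quartics on a path]\label{ex:path}
Let \(n=1\) and \(m=4\).  Summing \(\Lambda_j(\vct t)^4\) over the
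\(d+1\) vectors
\[
 (1,1,\ldots,1),\quad(0,1,\ldots,1),\quad\ldots,\quad(0,\ldots,0,1)
\]
gives \(j(X+Y)^4+Y^4\) for \(1\le j\le d\).  Each of these forms is a
sum of two fourth powers.  Now take any family of vectors with the same
\(d\) sums.  Pairing with \(Y^2(X+Y)^2\) shows that each vector satisfies
\(t_{j-1}(t_j-t_{j-1})=0\), so it is constant from its first nonzero
coordinate onward.  The term \(Y^4\) on edge \(j\) requires a vector
whose first nonzero coordinate is \(t_j\), and some vector has
\(t_0\ne0\).  Thus at least \(d+1\) vectors are needed.
\end{example}

In general we force \(s-1\) summands per edge by giving them different
orders of magnitude.  There are \(N-1\) pairs \((\beta,a)\) with
\(\beta\in S\setminus\{0\}\) and \(2\le a\le s\).  List them as
\((\beta(k),a(k))\), \(1\le k<N\), and put
\[
 \beta(N)=(1,0,\ldots,0),\qquad a(N)=1,\qquad M=Ns^d.
\]
For \(1\le k\le N\), define \(\vct w_k\in\ZZ^S\) by
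\[
 w_{k,\alpha}=
 \begin{cases}
  a(k)M^k&\text{if \(\alpha\) is \(\beta(k)\) or a descendant of
  \(\beta(k)\)},\\
  M^k&\text{otherwise}.
 \end{cases}
\]
Then \(\Lambda_{\beta(k)}(\vct w_k)=M^kL_{a(k)}\), and on every other
edge \(\Lambda_\beta(\vct w_k)\) is a multiple of \(L_1\).  Consequently
\begin{equation}\label{eq:F-beta}
 F_\beta:=\sum_{k=1}^N\Lambda_\beta(\vct w_k)^m
 =\sum_{a=1}^sc_{\beta,a}L_a^m,
\end{equation}
where
\begin{equation}\label{eq:weights}
 c_{\beta(k),a(k)}=M^{km}\quad(1\le k<N),
 \qquad
 c_{\beta(N),a(N)}\ge M^{Nm}.
\end{equation}

\begin{proposition}\label{prop:tree}
If \(\vct t_1,\ldots,\vct t_r\in\RR^S\) satisfy
\begin{equation}\label{eq:simultaneous}
 \sum_{i=1}^r\Lambda_\beta(\vct t_i)^m=F_\beta
 \qquad\text{for every }\beta\in S\setminus\{0\},
\end{equation}
then \(r\ge N\).
\end{proposition}

\begin{proof}
Assume that \(r<N\).  Apply Lemma~\ref{lem:forced} on every edge.  It
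shows that \(t_{i,\beta}\) is \(t_{i,\beta'}\) multiplied by one of
\(1,\ldots,s\).  Following the path from the root to \(\alpha\), we get
\begin{equation}\label{eq:comparable}
 |t_{i,0}|\le|t_{i,\alpha}|\le s^d|t_{i,0}|
 \qquad(1\le i\le r,\ \alpha\in S).
\end{equation}

Fix \(k\), and let \(\alpha\) be the parent of \(\beta(k)\).  By the
same lemma, the positive number \(c_{\beta(k),a(k)}\) is the sum of
\(t_{i,\alpha}^m\) over a subset of the indices \(i\).  Let \(i(k)\)
index a largest term of that sum.  There are fewer than \(N\) terms, so
\eqref{eq:weights} gives
\[
 |t_{i(k),\alpha}|>\frac{M^k}{N},
 \qquad\text{and}\qquad
 |t_{i(k),\alpha}|\le M^k\quad\text{if }k<N.
\]
Combining this with \eqref{eq:comparable} and \(M=Ns^d\), we obtain
\[
 M^{k-1}<|t_{i(k),0}|\le M^k\quad(1\le k<N),
 \qquad
 M^{N-1}<|t_{i(N),0}|.
\]
These \(N\) ranges are disjoint.  Hence \(i(1),\ldots,i(N)\) are
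distinct, which is impossible when \(r<N\).
\end{proof}

\begin{remark}[The role of the exponent]
The form \(Q\) in Lemma~\ref{lem:forced} has room for \(m/2\) double
real factors.  For \(m=2\) there is only one, and \eqref{eq:N} gives
\(N=1\).  This is consistent with \(p_2(\RR[x])=2\).
\end{remark}

\subsection{Encoding the tree in one polynomial}

We weight the monomials by a concave function of their exponents, as in
Viro's patchworking \cite{Viro}.  For an integer \(q\ge1\) and
\(\vct t\in\RR^S\), define
\[
 G_q(\vct t)=\sum_{\alpha\in S}t_\alpha\,
 q^{d^2-\alpha\cdot\alpha}x^\alpha,
 \qquad
 f_q=\sum_{k=1}^NG_q(\vct w_k)^m.
\]
The map \(G_q\) is a linear bijection from \(\RR^S\) onto the
polynomials of degree at most \(d\).  Since \(\alpha\cdot\alpha\le d^2\)
on \(S\), each \(G_q(\vct w_k)\) has integer coefficients.

For \(\beta\in S\setminus\{0\}\), define the rescaling
\[
 (R_{\beta,q}h)(y)=q^{-d^2-\beta\cdot\beta'}\,
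 h\bigl(q^{\beta_1+\beta'_1}y_1,\ldots,q^{\beta_n+\beta'_n}y_n\bigr).
\]
Direct substitution gives
\begin{equation}\label{eq:rescaled}
 R_{\beta,q}G_q(\vct t)
 =\sum_{\alpha\in S}t_\alpha\,
 q^{-(\alpha-\beta)\cdot(\alpha-\beta')}y^\alpha.
\end{equation}
If \(\beta-\beta'\) is the \(j\)-th unit vector and
\(\gamma=\alpha-\beta\), then
\begin{equation}\label{eq:exponent}
 (\alpha-\beta)\cdot(\alpha-\beta')
 =\gamma_j(\gamma_j+1)+\sum_{l\ne j}\gamma_l^2\ge0,
\end{equation}
with equality exactly for \(\alpha\in\{\beta,\beta'\}\).

\begin{proposition}\label{prop:polynomial}
For all sufficiently large \(q\), the polynomial \(f_q\) has length
\(N\) in \(\RR[x_1,\ldots,x_n]\).
\end{proposition}

\begin{proof}
Otherwise \(f_q\) is a sum of \(N-1\) \(m\)-th powers, some possibly
zero, for infinitely many \(q\).  By Lemma~\ref{lem:degree}, these are
powers of polynomials of degree at most \(d\), which we write as
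\(G_q(\vct t_i(q))\).  Rescaling gives, for every \(\beta\ne0\),
\begin{equation}\label{eq:rescaled-identity}
 \sum_{i=1}^{N-1}\bigl(R_{\beta,q}G_q(\vct t_i(q))\bigr)^m
 =\sum_{k=1}^N\bigl(R_{\beta,q}G_q(\vct w_k)\bigr)^m.
\end{equation}
By \eqref{eq:rescaled} and \eqref{eq:exponent}, the right side is
bounded on \([0,1]^n\) independently of \(q\).  As \(m\) is even, so is
each \(R_{\beta,q}G_q(\vct t_i(q))\).  All norms on the space of
polynomials of degree at most \(d\) are equivalent, so the coefficients
of these polynomials are bounded.  The coefficients of \(y^\beta\) and
\(y^{\beta'}\) are exactly \(t_{i,\beta}(q)\) and \(t_{i,\beta'}(q)\).
Every vertex of the tree lies on an edge, so all the vectors
\(\vct t_i(q)\) are bounded.

Pass to a subsequence along which \(\vct t_i(q)\to\vct t_i\) for every
\(i\).  With \(j\) as in \eqref{eq:exponent}, we have coefficientwise
\[
 R_{\beta,q}G_q(\vct t_i(q))\longrightarrow
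 y^{\beta'}\bigl(t_{i,\beta'}+t_{i,\beta}\,y_j\bigr),
\]
and likewise for the \(\vct w_k\).  Take the limit in
\eqref{eq:rescaled-identity}, cancel \(y^{m\beta'}\), and homogenize to
degree \(m\).  The result is \eqref{eq:simultaneous} with \(r=N-1\),
contrary to Proposition~\ref{prop:tree}.
\end{proof}

Applied to the vectors of Example~\ref{ex:path}, the same limit shows
that
\[
 \sum_{k=0}^d\Bigl(\sum_{j=k}^dq^{-j^2}x^j\Bigr)^4
\]
is not a sum of \(d\) fourth powers in \(\RR[x]\) when \(q\) is large.

\section{Completion and consequences for other rings}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose \(q\) as in Proposition~\ref{prop:polynomial}, and put
\(g_k=G_q(\vct w_k)\).  Suppose that \(f_q=\sum_{i=1}^{N-1}h_i^m\) over
a formally real field \(K\).  Lemma~\ref{lem:degree} gives
\(\deg h_i\le d\).  The coefficients of the \(h_i\) thus solve a finite
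system of polynomial equations over \(\ZZ\) in a real closure of \(K\).
By Tarski's transfer principle the system has a solution in \(\RR\),
contradicting Proposition~\ref{prop:polynomial}.

For \(n=1\), the number \(N=(s-1)d+1\) is unbounded in \(d\).  A
representation in \(\ZZ[x]\) is also one in \(\RR[x]\), so both final
assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
The lower bound is Theorem~\ref{thm:main}.  By Lemma~\ref{lem:degree},
the sums in question form the convex cone generated by the \(h^m\) with
\(\deg h\le d\).  This cone lies in a space of dimension
\(\binom{n+md}{n}\).  Carath\'eodory's theorem gives the upper bound,
since positive scalars are \(m\)-th powers.
\end{proof}

For \(m\ge4\), the dimension threshold in statement~III drops from three
to two.

\begin{proposition}[Regular rings]\label{prop:regular}
Let \(A\) be a commutative ring with a prime ideal \(\mathfrak p\) such
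that \(A_{\mathfrak p}\) is regular of dimension \(e\ge2\) and has
formally real residue field \(K\).  Then \(p_m(A)=\infty\).  In
particular, \(p_m(\RR[[x,y]])=\infty\).
\end{proposition}

\begin{proof}
Choose \(z_1,\ldots,z_e\in\mathfrak p\) forming a regular system of
parameters of \(A_{\mathfrak p}\).  The associated graded ring is
\(K[Z_1,\ldots,Z_e]\), where \(Z_j\) is the class of \(z_j\).  Take
\(f=\sum_kg_k^m\) from Theorem~\ref{thm:main} with \(n=1\), and let
\(F(X,Y)=Y^{md}f(X/Y)\).  Then \(F(z_1,z_2)\) is a sum of \(m\)-th
powers in \(A\).  Its initial form is \(F(Z_1,Z_2)\), of degree \(md\).

Suppose that \(F(z_1,z_2)=\sum_{i=1}^rh_i^m\).  Let \(\nu\) be the least
order of the \(h_i\) in \(A_{\mathfrak p}\), and let \(H_i\) be the
class of \(h_i\) in degree \(\nu\).  By Lemma~\ref{lem:degree},
\(\sum_iH_i^m\ne0\).  Hence \(\nu=d\) and
\(\sum_iH_i^m=F(Z_1,Z_2)\).  Substituting \(Z_1=x\), \(Z_2=1\), and zero
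for the other variables writes \(f\) as a sum of \(r\) \(m\)-th powers
in \(K[x]\).  Thus \(r\ge(s-1)d+1\), and \(d\) was arbitrary.
\end{proof}

\begin{proposition}[Only real points at infinity]\label{prop:real-infinity}
Let \(C\) be a nonsingular irreducible affine curve over \(\RR\) with a
real point.  If all its points at infinity are real, then
\(p_m(\RR[C])=\infty\).
\end{proposition}

\begin{proof}
Fix \(P\in C(\RR)\) and a local parameter \(z\in\RR[C]\) at \(P\).  Use
the notation of Section~\ref{sec:linked} with \(n=1\) and arbitrary
\(d\).  It suffices to show that \(f_q(q^{2d+2}z)\) has length \(N\) in
\(\RR[C]\) for large \(q\).  Suppose instead that, for infinitely many
\(q\),
\begin{equation}\label{eq:curve-rep}
 f_q(q^{2d+2}z)=\sum_{i=1}^{N-1}h_i^m,\qquad h_i\in\RR[C].
\end{equation}
By \eqref{eq:order}, every \(h_i\) belongs to the finite-dimensional
space
\[
 W=\bigl\{h\in\RR[C]:
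 \ord_T(h)\ge d\min\{0,\ord_T(z)\}
 \text{ for all \(T\) at infinity}\bigr\},
\]
which does not depend on \(q\).  Expand the elements of \(W\) as
convergent power series in \(z\) at \(P\).  Then \(W\) has a basis
consisting of \(1,z,\ldots,z^d\) and series
\(\phi_j(z)=z^j+O(z^{j+1})\), where \(j\) runs through a finite set
\(J\) of integers greater than \(d\).  Write
\[
 h_i=G_q(\vct t_i(q))(q^{2d+2}z)+\sum_{j\in J}e_{ij}(q)\phi_j(z).
\]

For \(1\le b\le d+1\), put \(\rho_b=q^{2b-2d-3}\), which tends to zero.
Substituting \(z=\rho_by\) and multiplying by \(q^{-d^2-b(b-1)}\) turns
\(h_i\) into
\begin{equation}\label{eq:curve-rescaled}
 \sum_{j=0}^dt_{i,j}(q)\,q^{-(j-b)(j-b+1)}y^j
 +\sum_{j\in J}\kappa_{ijb}\,\rho_b^{-j}\phi_j(\rho_by),
\end{equation}
where \(\kappa_{ijb}=e_{ij}(q)\,q^{-d^2-b(b-1)}\rho_b^j\).  The same
operation turns \(G_q(\vct w_k)(q^{2d+2}z)\) into
\(\sum_jw_{k,j}q^{-(j-b)(j-b+1)}y^j\), which is bounded on \([0,1]\)
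independently of \(q\).  By \eqref{eq:curve-rep}, the functions
\eqref{eq:curve-rescaled} are bounded there too.

The functions \(\rho_b^{-j}\phi_j(\rho_by)\) converge uniformly on
\([0,1]\) to \(y^j\), and distinct monomials are linearly independent.
Hence all coefficients in \eqref{eq:curve-rescaled} are bounded for
large \(q\).  In particular, the \(\vct t_i(q)\) and the
\(\kappa_{ijb}\) are bounded.  For \(b\le d<j\), it follows that
\[
 \kappa_{ijb}=q^{2(b-j)}\kappa_{i,j,b+1}\longrightarrow0.
\]
The second sum in \eqref{eq:curve-rescaled} therefore disappears in the
limit for \(1\le b\le d\).  Along a subsequence on which the
\(\vct t_i(q)\) converge, we again obtain \eqref{eq:simultaneous} with
\(r=N-1\), contrary to Proposition~\ref{prop:tree}.
\end{proof}

At a nonreal point at infinity, the poles of the summands can cancel.
The summands are then no longer confined to a finite-dimensional space,
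and approximation produces short representations.

\begin{proposition}[A nonreal point at infinity]\label{prop:nonreal-infinity}
Let \(C\) and \(p\) be as in Theorem~\ref{thm:squares}, with
\(C(\RR)\ne\varnothing\).  Then
\[
 p_m(\RR[C])\le2\binom{2p+m-1}{m}.
\]
\end{proposition}

\begin{proof}
Let \(C'\) be the curve obtained from \(C\) by adding its real points at
infinity.  It is a proper open subset of \(\overline C\), hence affine.
The ring \(B=\RR[C']\subseteq\RR[C]\) is a Dedekind domain, and
\(\Omega=C'(\RR)=\overline C(\RR)\) is compact.

Let \(f\ne0\) be a sum of \(m\)-th powers in \(\RR[C]\).  By
\eqref{eq:order}, \(\ord_P(f)/s\) is an even integer for every
\(P\in\Omega\).  Define the fractional ideal
\[
 I=\prod_{P\in\Omega}\mathfrak m_P^{\,\ord_P(f)/s}
\]
of \(B\), where \(\mathfrak m_P\) is the maximal ideal of \(P\).  Since
\(f\) is regular on \(C\), and every nonreal point of \(C'\) lies on
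\(C\), we have \(I\subseteq\RR[C]\) and \(f\in I^s\).

For \(k\in\ZZ\) and \(h\in I^k\), put
\[
 [h]_k=\frac{h}{(f/2)^{k/s}},
\]
using the positive root.  Near \(P\in\Omega\), the function
\((f/2)^{1/s}\) is a positive continuous function times the
\((\ord_P(f)/s)\)-th power of a local parameter.  Thus \([h]_k\) extends
continuously to \(\Omega\), and for fixed \(k\) these functions have no
common zero.  They form a \(B\)-module, and \(B\) is uniformly dense in
the continuous real functions on \(\Omega\) by the Stone--Weierstrass
theorem.  The closure of this module is therefore an ideal without
common zeros.  Consequently,
\begin{equation}\label{eq:dense}
 \{[h]_k:h\in I^k\}\text{ is uniformly dense in the continuous real
 functions on }\Omega.
\end{equation}

Let \(0<\varepsilon<1/2\), and let \(\|\cdot\|\) be the supremum norm on
\(\Omega\).  Choose \(\sigma\in I\) with
\(\|[\sigma]_1-1\|<\varepsilon\).  As \(B\) is Dedekind and
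\(\sigma\ne0\), there is \(\sigma'\in I\) with \(I=B\sigma+B\sigma'\).
For a small real \(\delta\ne0\), the element
\(\tau=\sigma+\delta\sigma'\) satisfies
\[
 \|[\tau]_1-1\|<\varepsilon,\qquad I=B\sigma+B\tau.
\]
Comparing orders at every point gives
\(I^{s-1}=B\sigma^{s-1}+B\tau^{s-1}\).  Hence
\begin{equation}\label{eq:splitting}
 f=\sigma^{s-1}u+\tau^{s-1}v
 \qquad\text{for some }u,v\in I.
\end{equation}
For any \(w\in I^{2-s}\), we may replace \((u,v)\) by
\((u+w\tau^{s-1},\,v-w\sigma^{s-1})\).  Since \([\tau]_1\) has no zero,
\eqref{eq:dense} lets us arrange \(\|[u]_1-1\|<\varepsilon\).  Dividing
\eqref{eq:splitting} by \(f/2\) gives
\[
 2=[\sigma]_1^{s-1}[u]_1+[\tau]_1^{s-1}[v]_1,
\]
so \(\|[v]_1-1\|=O(\varepsilon)\), with a constant depending only on
\(s\).

Take \(\eta\) from Lemma~\ref{lem:hilbert}.  For small enough
\(\varepsilon\), we have
\[
 |u-\sigma|\le\eta\sigma,\qquad|v-\tau|\le\eta\tau
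 \qquad\text{on }C(\RR).
\]
The elements \(\pi_\pm=\frac12\bigl(\sigma\pm(u-\sigma)/\eta\bigr)\) of
\(\RR[C]\) are then nonnegative on \(C(\RR)\).  By
Theorem~\ref{thm:squares}, each is a sum of \(p\) squares.  Moreover,
\[
 \sigma^{s-1}u
 =(\pi_++\pi_-)^{s-1}\bigl((1+\eta)\pi_++(1-\eta)\pi_-\bigr).
\]
Substitution in Lemma~\ref{lem:hilbert} writes \(\sigma^{s-1}u\) as a
sum of at most \(\binom{2p+m-1}{m}\) \(m\)-th powers in \(\RR[C]\).  The
same holds for \(\tau^{s-1}v\), and \eqref{eq:splitting} gives the
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:varieties}]
If \(\dim V\ge2\), apply Proposition~\ref{prop:regular} to the maximal
ideal of a real point.  If \(\dim V=1\), apply
Proposition~\ref{prop:real-infinity} when all points at infinity are
real, and Proposition~\ref{prop:nonreal-infinity} otherwise.
\end{proof}

\section*{Note on sources}

Apart from \cite{LTWL} and \cite{ReznickLength}, the earlier literature,
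including the numbering of the problem in \cite{CDLR}, is quoted from
memory.  Beyond textbook results, the only external statement used in a
proof is Theorem~\ref{thm:squares}, and it enters only in
Proposition~\ref{prop:nonreal-infinity}.

\begin{thebibliography}{99}

\bibitem{CDLR}
M.~D. Choi, Z.~D. Dai, T.~Y. Lam, and B.~Reznick,
\emph{The Pythagoras number of some affine algebras and local algebras},
J. Reine Angew. Math. \textbf{336} (1982), 45--82.

\bibitem{Becker}
E.~Becker,
\emph{The real holomorphy ring and sums of \(2n\)-th powers},
in G\'eom\'etrie alg\'ebrique r\'eelle et formes quadratiques,
Lecture Notes in Math. \textbf{959}, Springer, 1982, 139--181.

\bibitem{CLPR}
M.~D. Choi, T.~Y. Lam, A.~Prestel, and B.~Reznick,
\emph{Sums of \(2m\)th powers of rational functions in one variable over
real closed fields},
Math. Z. \textbf{221} (1996), 93--112.

\bibitem{KV}
T.~Kowalczyk and J.~Vill,
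\emph{On higher Pythagoras numbers of polynomial rings},
arXiv preprint, 2023.

\bibitem{LTWL}
K.~Li, L.~Tie, P.~Wang, and Z.~Liu,
\emph{An algebraic proof of Colombo's difference-power determinant
conjecture},
arXiv:2608.28274, 2026.

\bibitem{ReznickLength}
B.~Reznick,
\emph{On the length of binary forms},
in Quadratic and Higher Degree Forms, Springer, 2013;
arXiv:1007.5485.

\bibitem{CLR}
M.~D. Choi, T.~Y. Lam, and B.~Reznick,
\emph{Sums of squares of real polynomials},
Proc. Sympos. Pure Math. \textbf{58}, Part~2 (1995), 103--126.

\bibitem{ReznickMemoir}
B.~Reznick,
\emph{Sums of even powers of real linear forms},
Mem. Amer. Math. Soc. \textbf{96} (1992), no.~463.

\bibitem{Scheiderer}
C.~Scheiderer,
\emph{Sums of squares on real algebraic curves},
Math. Z. \textbf{245} (2003), 725--760.

\bibitem{Viro}
O.~Ya. Viro,
\emph{Gluing of plane real algebraic curves and constructions of curves
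of degrees 6 and 7},
in Topology (Leningrad, 1982),
Lecture Notes in Math. \textbf{1060}, Springer, 1984, 187--200.

\end{thebibliography}

\end{document}
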